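# Emulating Sketches of Unaggregated Data by Flow Samples for Subpopulation Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The packets of an IP flow are interleaved with other traffic and spread over measurement periods and routers. The usual summaries of such data keep a sample of flow records and answer a subpopulation query by adding adjusted values. We prove that, for additive error, no other kind of summary does substantially better, whatever per-flow quantity is being summed.

Let any number of sites summarize their data separately, with shared randomness, and let $f$ be an arbitrary function of a flow's records at all the sites. Suppose that, on inputs of at most $W$ packets, the summaries take $B$ bits in total and estimate the sum of $f$ over any subpopulation with root mean square error $\varepsilon W$. Suppose also that on larger inputs both bounds grow at most in proportion to the input. Then a hash-coordinated sample with $O(B)$ expected records achieves error $O(\varepsilon W)$, and it is unbiased if the original estimates are. The constants are absolute. The result is existential: we do not bound the cost of finding or evaluating the sampling rule.

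For the same kind of guarantee, we then determine the memory needed to estimate any function of a flow's packet sequence in one pass. The bounds match up to logarithmic factors, the size of the per-flow state, and a constant factor in $\varepsilon$. They depend only on how the function changes when a prefix of the flow is deleted, and a multilevel form of sample-and-hold attains them.

**Keywords:** sketches, data streams, subpopulation queries, coordinated sampling, IP flows.

## 1. INTRODUCTION

Network operators ask questions about flows, but a measurement device rarely holds a whole flow. A router lacks the memory to track every flow from its first packet. A long flow also leaves pieces in many measurement periods, or at many routers, and each piece is summarized without knowledge of the others.

Deployed summaries share one format. Some flow records are retained, each retained flow receives an *adjusted value*, and a subpopulation chosen later is estimated by adding the adjusted values of its members. Cohen, Duffield, Kaplan, Lund, and Thorup [6] developed this format for unaggregated streams. They ordered adaptive NetFlow, adaptive sample-and-hold, and step sample-and-hold by variance, and they extended the estimators from traffic volume to the flow size distribution.

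Their comparison is among samplers, and it leaves two questions open. The first is whether the format itself is a handicap. A general sketch can keep a faint trace of every flow, and faint traces from many sites can be combined nonlinearly. A sample says nothing about most flows. The second question is which flow attributes can be estimated without aggregation. Many attributes, such as the number of packets passed by a stateful filter, depend on the contents and order of the packets.

### Overview

Our main result, Theorem 3.1, answers the first question for summaries that are computed separately. Any sketch of $B$ bits that supports subpopulation queries with additive error can be replaced by a sample of $O(B)$ records, at a constant factor in error. Neither constant depends on the attribute or on the number of sites. The advantage of a general sketch is therefore essentially limited to the length of a labeled record. The hypothesis is that size and error degrade at most linearly when the input exceeds its nominal volume, and the sample we obtain has this property too. For unbiased per-flow estimates, one sample serves all attributes at once (Theorem 3.2).

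The key step is Lemma 4.1. If a record changes the distribution of a message by squared Hellinger distance $h$, then the message can be replaced by reporting that record with probability at most $80h$. Every estimator has a replacement with *exactly the same mean and no larger variance*. Since nothing is lost, this can be repeated at any number of sites. We apply the lemma to a flow planted in random traffic, and use a minimax argument to obtain a rule that works for all inputs.

Theorem 6.1 answers the second question, where working memory is the constraint. Its lower bound is a short consequence of the main result, and its upper bound runs sample-and-hold at several rates on nested samples of flows. For finite-state packet filters it gives a dichotomy. Up to logarithmic factors, either $1/\varepsilon^2$ bits suffice, or $\min\{W,T/\varepsilon^2\}$ bits are necessary and sufficient. Here $T$ is the largest flow size, and the second case assumes that $T$ is large and $\varepsilon$ is small.

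## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [11] and Estan and Varghese [10]. Subpopulation weights over unaggregated data are studied in [6, 7, 24]. Optimality among sampling schemes for aggregated weights is established in [23]. Functions of a key's values in several data sets are estimated from coordinated samples in [9], and the value of known seeds is shown in [8]. These works do not compare samples with arbitrary encodings.

Such comparisons are known for particular problems, including the intersection of two sets [19] and distributed heavy hitters [25]. We know of no earlier result that covers arbitrary per-key functions on arbitrarily many sites. The closest in spirit is the reduction of turnstile algorithms to linear sketches [14].

Lemma 4.1 has two important antecedents. A channel of small Hellinger diameter is dominated, in the less-noisy order, by an erasure channel [16, 17, 20]. Ben-David and Blais [2] show that nonadaptive noisy queries can be replaced by exact ones. We need a different reporting probability for each record, because a sketch is uninformative only on average, and we obtain it from a public threshold. Planting one instance among many is standard in information complexity [1]. The monotonicity in Lemma 5.1 is that of Han's inequalities [12], and the estimator in Lemma 5.2 uses Owen's multilinear extension [18]. Duality for additive estimators is developed in [21].

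For a single stream, Braverman, Chestnut, Woodruff, and Yang [3] classify nearly all functions of the *frequency* under relative error. Chen, Indyk, and Woodruff [5] give space-optimal estimates of the frequency profile. Liu et al. [15] study heavy hitters under flow-additive performance metrics. Theorem 6.1 allows arbitrary functions of the packet sequence. Its estimator adapts the layering of [13], the recursive sketch of [4], and the randomized telescoping of [22].

## 3. SKETCHES AND SAMPLERS

There are $R$ *sites*, which may be periods or routers. Site $j$ has a finite set $X_j$ of possible *records*, including an empty record $\emptyset$. Records have weights, such as packet counts, with $|\emptyset|=0$ and $|u|\ge1$ for $u\ne\emptyset$. A *flow* is a vector $x\in X_1\times\cdots\times X_R$, and its weight is $|x|=\sum_j|x_j|$. We write $\mathbf 0$ for the empty flow. An *attribute* is any real function $f$ of flows with $f(\mathbf 0)=0$.

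An *input* assigns a flow $x^i$ to each label $i\in[U]$, and its weight is $m=\sum_i|x^i|$. Site $j$ sees only its column $(x^i_j)_{i\in[U]}$. A query is a set $J\subseteq[U]$, and its answer is $f(J)=\sum_{i\in J}f(x^i)$. We fix an integer *nominal volume* $W\ge1$, assume $U\ge2W$, and put
$$\rho=\max\{1,m/W\}.$$

**Sketches.** All parties share a random string $\omega$, which is not charged for. Site $j$ computes a self-delimiting message $M_j$ from $\omega$ and its column. An estimate $Z(J)$ is computed from $J$, $\omega$, and the messages. Computation is unrestricted. The sketch has *size* $B\ge1$ if, on every input, the expected total message length is at most $B\rho$ bits. It has *error* $\varepsilon>0$ for $f$ if, for every input and query,
$$\mathbb E\,(Z(J)-f(J))^2\le(\varepsilon W\rho)^2 .$$
It is *unbiased* if $\mathbb E Z(J)=f(J)$ always. The factor $\rho$ accommodates both fixed-size summaries, whose error grows with the volume, and fixed-rate summaries, whose size does.

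**Samplers.** Each label has a random seed, which all parties obtain by hashing. Seeds are independent and identically distributed. A seed $r$ determines sets $A_j(r)\subseteq X_j\setminus\{\emptyset\}$, and site $j$ *reports* the label's record if it lies in $A_j(r)$. The *adjusted value* $a(x)$ of a flow is a function of its seed and its reports, and is zero when nothing is reported. The estimate of $f(J)$ is $\sum_{i\in J}a(x^i)$. Adjusted values of different flows have zero covariance.

THEOREM 3.1. *There is an absolute constant $C\ge1$ such that, if a sketch of size $B$ has error $\varepsilon$ for $f$, then some sampler satisfies the following for every record $u$ and flow $x$:*

1. *$u$ is reported with probability at most $CB|u|/W$;*
2. *$|\mathbb E\,a(x)-f(x)|\le C\varepsilon|x|$;*
3. *$\mathbb E\,(a(x)-f(x))^2\le C\varepsilon^2|x|\max\{W,|x|\}$.*

*If the sketch is unbiased, so is the sampler. If $B$ counts only the messages of some of the sites, the same holds with (1) restricted to those sites.*

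By (1), the sampler reports at most $CB\rho$ records in expectation. On any query its bias is at most $C\varepsilon m$ and its variance is at most $C\varepsilon^2m\max\{W,m\}$. It therefore has error $2C\varepsilon$. If records have $b$ bits, the sampler is itself a sketch of size $R+O(B(b+\log U))$.

This sampler may depend on $f$. For unbiased per-flow estimates, the attribute can be chosen after the sample is drawn.

THEOREM 3.2. *For every sketch of size $B$ there is one reporting rule that satisfies (1) and has the following property. Let $f$ be any attribute and $V$ any nonnegative function of flows. Suppose that, on every input and for every label $i$, the sketch yields an unbiased estimate of $f(x^i)$ with variance at most $\rho^2V(x^i)$. Then the reports yield unbiased adjusted values with variance at most $12(V(x)+V(\mathbf 0))$ for all $|x|\le W$.*

The next two sections prove both theorems.

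## 4. REPLACING MESSAGES BY REPORTS

For distributions on a finite set, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use two standard facts: $|\sqrt{P(A)}-\sqrt{Q(A)}|\le H(P,Q)$ for every event $A$, and $H^2(P,Q)\le \mathrm{KL}(P\|Q)$. Information is measured in nats.

LEMMA 4.1. *Let $K_u$ be a distribution on a finite set $Y$ for each record $u$, and let*
$$e(u)=\min\{1,\,80H^2(K_u,K_\emptyset)\}.$$
*Let $\theta$ be uniform on $(0,1)$. For every $g:Y\to\mathbb R$ there are numbers $v(u)$ and a bounded function $c$ such that, for every $u$, the random variable*
$$v(u)\,\mathbf 1[\theta<e(u)]+c(\theta)\,\mathbf 1[\theta\ge e(u)]$$
*has the same mean as $g$ under $K_u$, and at most the same variance.*

The function $c$ does not depend on $u$. The new estimate can therefore be computed if $u$ is reported only when $\theta<e(u)$. The empty record is never reported.

PROOF. Let $Q=K_\emptyset$, and let $G$ be the nondecreasing quantile function of $g$ under $Q$. The claim is invariant under adding a constant to $g$, so assume $\int_{1/20}^{19/20}G=0$. Define
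$$c(\theta)=\frac{G(\theta/20)+G(1-\theta/20)}{20}.$$
Fix $u$, and write $K=K_u$, $e=e(u)$, and $\sigma^2=\mathbb E_Kg^2$. If $e=1$, take $v(u)=\mathbb E_Kg$. Otherwise put $\tau=e/20$, so that $H:=H(K,Q)=\sqrt\tau/2$, and put $D=\int_\tau^{1-\tau}G^2$. A change of variables gives
$$\int_e^1c=\int_\tau^{1-\tau}G,\qquad \int_e^1c^2\le D/10. \tag{4.1}$$

We first show that $D\le4\sigma^2$. Let $z>0$. If $G>z$ somewhere on $(\tau,1-\tau)$, then $Q(g>z)\ge\tau$, and so
$$\sqrt{K(g>z)}\ \ge\ \sqrt{Q(g>z)}-H\ \ge\ \tfrac12\sqrt{Q(g>z)}.$$
In either case, the length of $\{t\in(\tau,1-\tau):G(t)>z\}$ is at most $4K(g>z)$. The same holds for values below $-z$. Integrating against $2z\,dz$ gives $D\le4\sigma^2$.

Next we bound $\Delta=\mathbb E_Kg-\int_e^1c$. Lay out the $Q$-masses of the points of $Y$ as consecutive subintervals of $(0,1)$, in increasing order of $g$. Let $\psi(y)$ be the fraction of the interval of $y$ that lies in $(\tau,1-\tau)$, with $\psi(y)=0$ if $Q(y)=0$. Then $\mathbb E_Q(1-\psi)=2\tau$, $\mathbb E_Q\psi g=\int_e^1c$, and $\mathbb E_Q\psi g^2=D$. Hence
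$$\Delta=\sum_y(1-\psi)gK+\sum_y\psi g\,(\sqrt K-\sqrt Q)(\sqrt K+\sqrt Q).$$
By Cauchy–Schwarz, the first sum has absolute value at most $\sigma\|(1-\psi)\sqrt K\|_2\le\sigma(\sqrt{2\tau}+H)$. The second has absolute value at most $H(\sigma+\sqrt D)\le3H\sigma$. Thus
$$|\Delta|\le(2+\sqrt2)\sqrt\tau\,\sigma .$$

Set $v(u)=\Delta/e$. If $e=0$, then $\Delta=0$, and we set $v(u)=0$. The mean of the new estimate is $\Delta+\int_e^1c=\mathbb E_Kg$. By (4.1), its second moment is
$$e\,v(u)^2+\int_e^1c^2\le\Big(\frac{(2+\sqrt2)^2}{20}+\frac4{10}\Big)\sigma^2\le\sigma^2.\qquad\square$$

COROLLARY 4.2. *Suppose that, given a flow $x$, the messages $M_j$ are independent, with distributions $K_{j,x_j}$ on finite sets. Let $\theta_1,\dots,\theta_R$ be independent and uniform, and let site $j$ report $x_j$ when*
$$\theta_j<\min\{1,\,80H^2(K_{j,x_j},K_{j,\emptyset})\}.$$
*For every function of the messages, there is a function of the thresholds and reports that has the same mean and at most the same variance under every $x$.*

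PROOF. Replace one site at a time. Under every $x$, the observations from the other sites, replaced or not, are independent of $M_j$. For each value of these observations, apply Lemma 4.1 to the estimator as a function of $M_j$. The construction does not depend on $x$. It preserves the conditional mean and does not increase the conditional second moment. Now take expectations. $\square$

## 5. FROM A SKETCH TO A SAMPLER

### 5.1 Planted-flow view of a sketch

Let $X_W$ be the set of flows of weight at most $W$. Call a distribution $\pi$ on $X_W$ *sparse* if $\mathbb E_\pi|x|\le1/2$. This implies $\pi(\mathbf 0)\ge1/2$. Let $\pi_j$ be the marginal of $\pi$ at site $j$.

Given a sparse $\pi$, draw an input as follows. Choose a uniformly random ordering $i_1,\dots,i_{2W}$ of $[2W]$.

- The *targets* $i_1,\dots,i_W$ receive independent flows from $\pi$.
- The *decoys* $i_{W+1},\dots,i_{2W}$ receive a record from $\pi_j$ at each site $j$, independently over labels and sites.
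- All other labels are empty.

The weight $m$ has mean at most $W$ and is a sum of independent terms in $[0,W]$. Therefore
$$\mathbb E\,m^2\le2W^2,\qquad \mathbb E\rho\le2,\qquad \mathbb E\rho^2\le3. \tag{5.1}$$

To *plant* a flow $x$, we give it to the label $i_W$ and draw the rest of the input as above. The weight $m'$ of the rest satisfies $\mathbb E\,m'^2\le2W^2$. Let $r$ consist of $\omega$, the ordering, and the flows of the other targets. Given $r$ and $x$, only the decoys are random. The messages are therefore independent, and the distribution of $M_j$ depends only on $r$ and $x_j$. Call it $K^r_{j,x_j}$. For fixed $r$ there are finitely many possible messages.

Apply Corollary 4.2 for each $r$. We obtain a reporting rule $\mathcal R_\pi$ for a single flow, with seed $(r,\theta_1,\dots,\theta_R)$. The targets and decoys are artificial and serve only to define this rule. Let $\mathrm{cost}(x)$ be the expected number of reports of $x$ from the sites counted in $B$.

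### 5.2 Number of reports

LEMMA 5.1. *The rule $\mathcal R_\pi$ satisfies $\mathbb E_{x\sim\pi}\,\mathrm{cost}(x)\le222B/W$.*

PROOF. Fix a counted site $j$. Let $\ell_j$ be the expected length of $M_j$ on the random input, and let $u_t$ be the record of $i_t$ at this site. Put
$$I_t=I(M_j;u_t\mid\omega,\text{ordering},u_1,\dots,u_{t-1}).$$
By the chain rule, $\sum_tI_t\le\ell_j\ln2$.

The entries of column $j$ on $[2W]$ are i.i.d. and independent of the ordering. Swapping $i_t$ and $i_{t+1}$ therefore shows that
$$I_t=I(M_j;u_{t+1}\mid\omega,\text{ordering},u_1,\dots,u_{t-1}).$$
Conditioning also on $u_t$, which is independent of $u_{t+1}$, cannot decrease this quantity. So $I_t\le I_{t+1}$, and $I_W\le\ell_j\ln2/W$.

Write $K_u=K^r_{j,u}$ and $\bar K=\sum_u\pi_j(u)K_u$. These depend on $r$ only through the variables conditioned on in $I_W$. Hence $I_W=\mathbb E_r\sum_u\pi_j(u)\,\mathrm{KL}(K_u\|\bar K)$. The triangle inequality and $\pi_j(\emptyset)\ge1/2$ give
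$$\sum_{u\neq\emptyset}\pi_j(u)H^2(K_u,K_\emptyset)\le2\sum_{u\ne\emptyset}\pi_j(u)H^2(K_u,\bar K)+2\pi_j(\emptyset)H^2(K_\emptyset,\bar K).$$
The right side has expectation at most $2I_W$. Site $j$ thus reports with probability at most $160\,\ell_j\ln 2/W$. Finally, $\sum_j\ell_j\le2B$ by (5.1), and $320\ln2<222$. $\square$

### 5.3 Adjusted values

The estimate $Z(J)$ need not be a sum over flows. We extract a per-flow estimate by measuring the effect of adding a label to a random query. For an estimator of the attribute of a single flow $x$, let $\mathrm{bias}(x)$ and $\mathrm{mse}(x)$ be its signed bias and its mean squared error. For now we do not require it to vanish when nothing is reported.

LEMMA 5.2. *For every sparse $\pi$ and every $\phi:X_W\to[-1,1]$, the rule $\mathcal R_\pi$ has an estimator with*
$$\mathbb E_{x\sim\pi}\,\mathrm{mse}(x)\le16\varepsilon^2W,\qquad \mathbb E_{x\sim\pi}\,\phi(x)\,\mathrm{bias}(x)\le8\varepsilon .$$
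*Moreover, $\mathrm{mse}(x)$ is finite for every flow and is at most $25\varepsilon^2|x|^2$ when $|x|>W$. If the sketch is unbiased, so is the estimator.*

PROOF. By Corollary 4.2, it suffices to find such an estimator that is a function of $r$ and the messages.

Fix the input, the ordering, and $\omega$. For $t\in[-1,1]$, let $J_t$ contain each target $i$ independently with probability $p_i=1/2+t\phi(x^i)/4$. With $t$ uniform on $[-1,1]$, define
$$g_i=\mathbb E_{t,J_t}\big[Z(J_t\cup\{i\})-Z(J_t\setminus\{i\})\big].$$
The distribution of $J_t\setminus\{i\}$ does not involve $x^i$. So $g_{i_W}$ is a function of $r$ and the messages, and we take it as the estimator.

Let $\delta(J)=Z(J)-f(J)$ and
$$d_i(t)=\mathbb E_{J_t}\big[\delta(J_t\cup\{i\})-\delta(J_t\setminus\{i\})\big].$$
Then $g_i-f(x^i)=\mathbb E_t\,d_i(t)$.

The covariance of $\delta(J_t)$ with $\mathbf 1[i\in J_t]$ is $p_i(1-p_i)d_i(t)$. These indicators are independent, so Bessel's inequality gives $\sum_ip_i(1-p_i)d_i(t)^2\le\mathbb E_{J_t}\delta(J_t)^2$. Since $p_i(1-p_i)\ge3/16$,
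$$\sum_i\big(g_i-f(x^i)\big)^2\le\tfrac{16}3\,\mathbb E_{t,J_t}\,\delta(J_t)^2. \tag{5.2}$$
Also $\frac{d}{dt}\mathbb E_{J_t}\delta(J_t)=\frac14\sum_i\phi(x^i)d_i(t)$. Integrating over $t$,
$$\sum_i\phi(x^i)\big(g_i-f(x^i)\big)=2\big(\mathbb E_{J_1}\delta(J_1)-\mathbb E_{J_{-1}}\delta(J_{-1})\big). \tag{5.3}$$

Now take expectations over everything. The input and the queries are independent of $\omega$, so the error guarantee applies. By (5.1), the expectation of (5.2) is at most $16\varepsilon^2W^2$, and that of (5.3) is at most $8\varepsilon W$. The $W$ targets are exchangeable, and dividing by $W$ gives the two averaged bounds.

For any planted $x$, the error of $g_{i_W}$ is an average of differences of two query errors. Its second moment is therefore finite, and its mean is zero if the sketch is unbiased. When $|x|>W$, its root mean square is at most
$$2\varepsilon\sqrt{\mathbb E(|x|+m')^2}\le2\varepsilon(|x|+\sqrt2\,W)\le5\varepsilon|x|.\qquad\square$$

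### 5.4 Removing the distribution

PROOF OF THEOREM 3.1. Consider all finite mixtures of the rules and estimators of Lemma 5.2, with the choice of component included in the seed. Cost, bias, and mean squared error are linear under mixing. Every mixture therefore keeps the properties in the last two sentences of that lemma.

Let $\|x\|=\max\{1,|x|\}$. Associate with each mixture a vector that has four coordinates for every $x\in X_W$:
$$\frac{W\,\mathrm{cost}(x)}{222B\|x\|},\qquad\frac{\mathrm{mse}(x)}{16\varepsilon^2W\|x\|},\qquad\frac{\mathrm{bias}(x)}{8\varepsilon\|x\|},\qquad-\frac{\mathrm{bias}(x)}{8\varepsilon\|x\|}.$$
These vectors form a convex set in finite dimension. We claim that one of them has all coordinates below 7.

If not, the separation theorem gives nonnegative weights $\alpha(x),\mu(x),\nu_+(x),\nu_-(x)$ on the coordinates, of total 1, such that every vector has weighted sum at least 7. Let $\lambda=\alpha+\mu+\nu_++\nu_-$. Put $\pi(x)=\lambda(x)/(2|x|)$ for $x\ne\mathbf 0$, and give the remaining probability to $\mathbf 0$. Then $\pi$ is sparse, and $\lambda(x)/\|x\|\le2\pi(x)$ for all $x\in X_W$. Define
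$$\phi(x)=\frac{\nu_+(x)-\nu_-(x)}{2\|x\|\,\pi(x)}\in[-1,1],$$
with $\phi(x)=0$ where $\pi(x)=0$. For this $\pi$ and $\phi$, Lemmas 5.1 and 5.2 show that the cost, mean squared error, and bias coordinates contribute at most 2 each to the weighted sum. The total is at most 6, a contradiction.

We thus have a mixture such that, for all $x\in X_W$,
$$\mathrm{cost}(x)\le1554B\|x\|/W,\qquad\mathrm{mse}(x)\le112\,\varepsilon^2W\|x\|,\qquad|\mathrm{bias}(x)|\le56\,\varepsilon\|x\|.$$
For $|u|\le W$, property (1) follows by considering the flow whose only nonempty record is $u$. For $|u|>W$ it is trivial.

It remains to make the estimator vanish when nothing is reported. Subtract from it the value that it gives to $\mathbf 0$ under the same seed. That value has mean at most $56\varepsilon$ in absolute value and second moment at most $112\varepsilon^2W$. Its mean is zero in the unbiased case. After the subtraction, a flow with $1\le|x|\le W$ has absolute bias at most $112\varepsilon|x|$ and mean squared error at most $448\varepsilon^2W|x|$. A flow with $|x|>W$ has root mean square error at most $16\varepsilon|x|$. This proves (2) and (3). $\square$

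PROOF OF THEOREM 3.2. The rule $\mathcal R_\pi$ does not depend on any attribute. Repeat the separation argument with the cost coordinates alone to obtain a mixture of such rules that satisfies (1).

Given $f$, apply Corollary 4.2 in each component to the sketch's estimate for the planted label. The result is unbiased. For $|x|\le W$ its variance is at most $V(x)\,\mathbb E(1+m'/W)^2\le6V(x)$. Subtracting the value given to $\mathbf 0$ preserves unbiasedness and leaves variance at most $12(V(x)+V(\mathbf 0))$. $\square$

## 6. MULTILEVEL SAMPLE-AND-HOLD

We now consider a single stream and bound the working memory. A packet carries a label and a symbol from a finite alphabet. A flow is the word formed by its symbols, and its weight is its length. Streams may have any length $m$, but each flow has at most $T\le W$ packets.

An attribute is any real function of such words that vanishes on the empty word. It has *$b$-bit state* if its value is determined by the final state of a deterministic automaton with at most $2^b$ states.

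A one-pass algorithm has free access to a random string. It has size $S\ge1$ if the self-delimiting state it holds after any stream has expected length at most $S\rho$. Error is defined as in Section 3.

Let $\kappa(\varepsilon)$ be the least $\kappa\ge1$ such that
$$|f(uv)-f(v)|\le\varepsilon\Big(|uv|+\sqrt{\kappa\,|u|\,|uv|}\Big) \tag{6.1}$$
for all words $u,v$ with $|uv|\le T$ and $1\le|u|<W/\kappa$. Every larger $\kappa$ also satisfies the condition. Since it is vacuous at $\kappa=W$, we have $\kappa(\varepsilon)\le W$.

THEOREM 6.1. *There is an absolute constant $C'$ such that the following hold for every attribute $f$ and every $\varepsilon>0$.*

1. *Every one-pass algorithm with error $\varepsilon$ has size at least $\kappa(C'\varepsilon)/C'$.*
2. *If $f$ has $b$-bit state, some one-pass algorithm has error $C'\varepsilon$ and size $O\big(\kappa(\varepsilon)\log^2(2W)\,(b+\log U)\big)$.*

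### 6.1 Lower bound

PROOF OF PART 1. Fix an algorithm of size $S$ and error $\varepsilon$, and words with $s=|u|\ge1$ and $y=|uv|\le T$. Form two sites with record sets $\{\emptyset,u\}$ and $\{\emptyset,v\}$. The attribute of a pair of records is $f$ of their concatenation.

Site 1 runs the algorithm on its copies of $u$ and sends the state. Site 2 sends its whole column and is not counted. The receiver finishes the run. This is a sketch of size $S$ and error $\varepsilon$, and we apply Theorem 3.1 to it.

Use one seed for both flows $(u,v)$ and $(\emptyset,v)$, and let $\xi_1$ and $\xi_0$ be the errors of their adjusted values. Let $A$ be the event that site 1 reports $u$. Its probability $q$ is at most $CSs/W$. Outside $A$ the two adjusted values coincide, so $\xi_0-\xi_1=f(uv)-f(v)$. By Cauchy–Schwarz,
$$
\begin{aligned}
(1-q)\,|f(uv)-f(v)|&\le|\mathbb E(\xi_0-\xi_1)|+\big|\mathbb E[(\xi_0-\xi_1)\mathbf 1_A]\big|\\
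&\le2C\varepsilon y+2\sqrt{q\,C\varepsilon^2Wy}\ \le\ 2C\varepsilon\big(y+\sqrt{Ssy}\big).
\end{aligned}
$$
If $s<W/(2CS)$, then $q\le1/2$. Hence $\kappa(4C\varepsilon)\le2CS$. $\square$

### 6.2 The algorithm and its adjusted values

Let $\kappa=\kappa(\varepsilon)$ and $L=\lceil\log_2(W/\kappa)\rceil$. For $0\le l\le L$, let $p_l=\min\{1,2^l\kappa/W\}$, so that $p_L=1$. Each label is hashed to a *height* $h\in\{0,\dots,L\}$ with $\Pr[h\ge l]=2^{-l}$.

Level $l$ runs sample-and-hold at rate $p_l$ on the flows of height at least $l$, with its own coins. When it first samples a packet of a flow, it opens a counter and a fresh copy of the automaton. That packet and all later packets of the flow are fed to both. Level $l$ holds at most $2^{-l}p_lm\le\kappa\rho$ flows in expectation.

For a flow $x$, let $V_l$ be the suffix, possibly empty, that level $l$ sees if $h\ge l$. We define it through the coins for every $l$, so it is independent of $h$. Note that $V_L=x$. Let $\tau$ be the first level with $|V_l|>W/2^l$, or $L$ if there is none. The adjusted value is
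$$a(x)=f(V_0)+\sum_{l=1}^{\min\{h,\tau\}}2^l\big(f(V_l)-f(V_{l-1})\big).$$
It can be computed from the stored data, because whether $l\le\tau$ depends only on $|V_0|,\dots,|V_{l-1}|$. It is zero for a flow that no level holds.

LEMMA 6.2. *A flow of length $y\ge1$ has absolute bias $O(\varepsilon y)$ and mean squared error $O((L+1)\varepsilon^2Wy)$.*

PROOF. If $L=0$ the value is exact, so assume $W/\kappa>1$. Let $e_l=f(V_l)-f(x)$, let $s_l=y-|V_l|$ be the number of missed packets, and let $z_l=\kappa s_l/W$. Comparison with a geometric variable gives $\mathbb Ez_l\le2^{-l}$ and $\mathbb Ez_l^2\le2\cdot4^{-l}$.

If $z_l<1$, then (6.1) gives $|e_l|\le\varepsilon(y+\sqrt{Wyz_l})$. Otherwise, let $s_*$ be the largest integer below $W/\kappa$, so that $s_*\ge W/(2\kappa)$. Delete the missed prefix in pieces of length at most $s_*$. This takes at most $3z_l$ steps, and each step changes $f$ by at most $2\varepsilon\sqrt{Wy}$. In both cases
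$$|e_l|\le\varepsilon y+\eta_l,\qquad\text{where }\ \eta_l=\varepsilon\sqrt{Wy}\,(\sqrt{z_l}+6z_l)\ \text{ and }\ \mathbb E\eta_l^2\le146\,\varepsilon^2Wy\,2^{-l}. \tag{6.2}$$

The variables $N_l=2^l\mathbf 1[h\ge l]$ form a martingale with $N_0=1$ and $\mathbb E(N_{l+1}-N_l)^2=2^l$. Summation by parts gives
$$a(x)-f(x)=e_\tau+\sum_{l<\tau}(N_{l+1}-N_l)(e_\tau-e_l). \tag{6.3}$$

The bias is therefore $\mathbb Ee_\tau$. If $\tau=L$ then $e_\tau=0$, and otherwise $2^\tau>W/y$. By (6.2),
$$|\mathbb Ee_\tau|\le\varepsilon y+\sum_{l:\,2^l>W/y}\mathbb E\eta_l=O(\varepsilon y).$$

Given the suffixes, the second moment of (6.3) is
$$e_\tau^2+\sum_{l<\tau}2^l(e_\tau-e_l)^2\le2\sum_{l\le\tau}2^le_l^2.$$
The mean squared error is thus at most
$$4\sum_{l=0}^L2^l\big(\varepsilon^2y^2\Pr[\tau\ge l]+\mathbb E\eta_l^2\big).$$
We claim that $\Pr[\tau\ge l]\le4W/(2^ly)$. This is trivial if $2^ly\le4W$. Otherwise $l\ge1$, and $\tau\ge l$ forces $|V_{l-1}|\le W/2^{l-1}<y/2$, so $s_{l-1}>y/2$. Markov's inequality and $\mathbb Es_{l-1}\le W/2^{l-1}$ give the claim. Each term of the sum is then $O(\varepsilon^2Wy)$. $\square$

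PROOF OF PART 2. Average $L+1$ independent copies. A flow of length $y$ then has absolute bias $O(\varepsilon y)$ and variance $O(\varepsilon^2Wy)$. Flows are independent, so any query has bias $O(\varepsilon m)$ and variance $O(\varepsilon^2Wm)$. The expected number of entries is at most $(L+1)^2\kappa\rho$, and each takes $O(b+\log U)$ bits. $\square$

### 6.3 Stateful filters

A *filter* is a fixed deterministic automaton with $n$ states, initial state $q_0$, and a mark in $\{0,1\}$ on each transition. It is run separately on each flow, and $f(x)$ counts the marked transitions taken.

Run two copies of the filter on the same word, and give each joint transition the difference of the two marks as its weight. Call the filter *forgetful* if, for every state $q$ reachable from $q_0$, every cycle reachable from the pair $(q,q_0)$ has weight zero.

COROLLARY 6.3. *Fix a filter, and ignore factors polylogarithmic in $U$. If the filter is forgetful, size $O(1/\varepsilon^2)$ suffices for any error $\varepsilon\le1$. Otherwise, for all sufficiently large $T$ and sufficiently small $\varepsilon$, the optimal size is $\Theta(\min\{W,T/\varepsilon^2\})$. Constants may depend on the filter.*

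PROOF. The attribute has $O(\log (2T))$-bit state, so by Theorem 6.1 it suffices to estimate $\kappa$. The difference $f(uv)-f(v)$ equals $f(u)$ plus the weight of the joint walk along $v$ from $(q,q_0)$, where $q$ is the state reached by $u$.

If the filter is forgetful, deleting cycles from this walk gives $|f(uv)-f(v)|\le|u|+n^2-1\le n^2|u|$. Hence $\kappa(\varepsilon)\le n^4/\varepsilon^2$.

Otherwise some fixed $u$ leads to a pair from which a cycle of nonzero weight is reachable. This $u$ is nonempty, since two copies in the same state always agree. Repeating the cycle gives, for large $T$, a word $v$ with $|uv|\le T$ and $|f(uv)-f(v)|\ge\gamma T$, where $\gamma>0$ is a constant. For $\varepsilon\le\gamma/2$, condition (6.1) forces
$$\kappa(\varepsilon)\ge\min\Big\{\frac W{|u|},\ \frac{\gamma^2T}{4\varepsilon^2|u|}\Big\}.$$
Conversely, $|f(uv)-f(v)|\le|uv|\le T$ gives $\kappa(\varepsilon)\le\min\{W,T/\varepsilon^2\}$. $\square$

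For example, the filter that passes a packet when it repeats the preceding symbol of its flow is forgetful. The filter that passes all packets of the flows that began with a SYN is not.

## 7. CONCLUSION AND FURTHER WORK

For subpopulation queries with additive error, coordinated samples emulate arbitrary separately computed sketches with a constant number of records per bit. In one pass, the memory required by an attribute with small state is determined by its sensitivity to a lost prefix.

**The error guarantee.** Our proofs use subpopulation queries, and they use the assumption that guarantees degrade at most linearly beyond the nominal volume. The first requirement cannot simply be dropped: if only the total of a site-additive attribute is wanted, each site can send its subtotal. We make no claim about relative error.

**Efficiency.** The rule in Theorem 3.1 comes from a separation argument and inspects a site's complete record of a flow. It remains to identify the attributes for which such a rule can be found and evaluated quickly.

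**Dependent summaries.** Corollary 4.2 needs conditionally independent messages. We do not know whether samples remain sufficient when each period may also read the summaries of earlier periods.

## 8. REFERENCES

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68(4), 2004.

[2] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

[3] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016.

[4] V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. In *APPROX-RANDOM*, 2013.

[5] J. Y. Chen, P. Indyk, and D. P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. In *ITCS*, 2024.

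[6] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *PODS*, 2007.

[7] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. *PVLDB*, 2(1), 2009.

[8] E. Cohen and H. Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. In *PODS*, 2011.

[9] E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *PVLDB*, 2(1), 2009.

[10] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[11] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[12] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2), 1978.

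[13] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[14] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[15] Z. Liu, S. Zhou, O. Rottenstreich, V. Braverman, and J. Rexford. Memory-efficient performance monitoring on programmable switches with lean algorithms. arXiv:1911.06951, 2019.

[16] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 64(8), 2018.

[17] O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inform. Theory*, 68(3), 2022.

[18] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[19] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

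[20] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[21] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[22] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[23] M. Szegedy and M. Thorup. On the variance of subset sum estimation. In *ESA*, 2007.

[24] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *SIGMOD*, 2018.

[25] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *STOC*, 2012.
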